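# Local and Global Optima of Admission Thresholds in Markov-Modulated Stochastic Flow Models with Deadlines

Claude

*Autonomous unpublished manuscript*

We ask when a gradient algorithm that tunes the admission threshold of a fluid queue, trading lost fluid against deadline violations, can be trapped away from the optimum. We consider long-run average costs in a Stochastic Flow Model (SFM) with a constant service rate and an arrival rate that is modulated by a finite Markov chain and never equals the service rate. For a soft deadline, the answer is decided by the phases in which the buffer fills. The cost is unimodal for all rates and weights if and only if these phases form a path attached to the rest of the transition graph at one end. An algorithm based on Infinitesimal Perturbation Analysis (IPA) then converges to the global optimum. For a hard deadline, the answer is decided by the phases in which the buffer drains, and it has the opposite form. If these phases form such a path, with nondecreasing drain speeds, the cost is quasi-concave beyond the level at which the deadline can be missed. The best threshold is then that level or the largest one allowed. For distinct drain speeds, this condition is also necessary for quasi-concavity to hold for all other parameters. Identical on–off sources satisfy both conditions, whereas $N$ nonidentical sources can give the soft-deadline cost $N$ local minima.

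**Keywords:** Stochastic Flow Model, Perturbation Analysis, Admission Control, Global Optimization

## 1. Introduction

Perturbation analysis extracts the gradient of a performance metric from a single sample path. In *Stochastic Flow Models* (SFMs), *Infinitesimal Perturbation Analysis* (IPA) often reduces to counting events and measuring the time between them [4], which makes it well suited to on-line optimization. A gradient carries only local information, however. Whether following it leads to a good design depends on the shape of the cost function.

Cassandras, Wardi, Panayiotou and Yao [5] apply IPA to a queue of time-critical tasks. An admission threshold $\theta$ balances blocked work against violations of either a *hard* deadline (a fixed penalty) or a *soft* deadline (a penalty proportional to tardiness). They derive gradient estimators for both objectives and report an experiment in which runs from two starting points approach the same optimum. This raises a question that they do not pursue: for which traffic do these two objectives have no spurious local minima?

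The results we know of leave this open. Fluid loss is convex in the buffer size [8], which settles objectives that add a linear charge for buffer space, of the kind used in [13]. Deadline costs are not convex in $\theta$. For the M/M/1 queue, a local condition identifies the best threshold [9], and Niño-Mora [10] treats birth–death queues through the monotonicity of a ratio of marginal costs. In those models the queue length is the whole state. Under modulated traffic there is also a hidden phase, and its distribution at overflow changes with $\theta$. Optimal fluid control that uses the phase is studied in [11], but a single threshold cannot use it. For the same reason, closure under policy improvement, on which the global guarantees of [3] rest, is not available. Recent matrix-analytic formulas [1] compute derivatives for Markov-modulated fluid models, whereas we need their signs over the whole parameter range.

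In this paper, we answer the question for finite-state Markov modulation and a constant service rate, by an exact condition on the transition graph for each objective. When the fill phases form a path attached at one end, the soft-deadline cost decreases and then increases, whatever the drain phases may be. When the drain phases form such a path, with nondecreasing speeds, the hard-deadline cost beyond the deadline level can only increase and then decrease, whatever the fill phases may be. Both conditions hold in the model of Anick, Mitra and Sondhi [2]. In that model, therefore, an isolated zero of the gradient is the global minimum for a soft deadline and a local *maximum* for a fixed hard deadline.

Both results come from one comparison lemma, which we use to show that a marginal ratio like that of [10] is monotone. Its proof combines a nodal-domain form of the maximum principle with the idea, due to Karlin and McGregor [7] and extended to planar chains by Fomin [6], that nearest-neighbor paths cannot pass each other without meeting.

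Section 2 sets up the model and proves the comparison lemma. Sections 3 and 4 treat soft and hard deadlines. Section 5 shows that the two conditions are necessary and gives examples with nonidentical sources.

## 2. A General Framework for Threshold Optimization

As in [5], fluid arrives at rate $\alpha(t)$ and is served in order of arrival at rate $\beta>0$. The buffer content $x(\theta,t)\in[0,\theta]$ starts at $0$ and satisfies

$$
\frac{dx}{dt^+}=\begin{cases}0 & \text{if } x=0,\ \alpha(t)\le\beta,\quad\text{or } x=\theta,\ \alpha(t)\ge\beta,\\ \alpha(t)-\beta & \text{otherwise.}\end{cases}\tag{1}
$$

Fluid is lost at rate $\gamma(\theta,t)=[\alpha(t)-\beta]^+\,\mathbf 1[x(\theta,t)=\theta]$. The following assumption is in force throughout.

**Assumption A1:** *We have $\alpha(t)=\alpha_{q(t)}\ge0$, where the phase $q(t)$ is a finite irreducible Markov chain with generator $Q$ and stationary distribution $\pi$. The net rates $r_i=\alpha_i-\beta$ are nonzero, and both signs occur.*

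Let $U=\{i:r_i>0\}$ be the set of *fill* phases and $V=\{i:r_i<0\}$ the set of *drain* phases. We call $s_i=|r_i|$ the *speed* of phase $i$. For a weight $C>0$, the objective is $J(\theta)=L(\theta)+C\,D(\theta)$, where

$$
L(\theta)=\lim_{T\to\infty}\frac1T E\int_0^T\gamma(\theta,t)\,dt,\qquad 
D(\theta)=\lim_{T\to\infty}\frac1T E\int_0^T h(x(\theta,t),q(t))\,dt .
$$

These limits exist because $(x,q)$ regenerates, with finite mean cycle length, on entering $(0,v)$ for a fixed $v\in V$.

Fluid arriving at content $x$ waits $x/\beta$. A deadline $d>0$ is therefore missed when $x$ exceeds the *deadline level* $y=\beta d$. The two costs of [5] correspond to

$$
h=\mathbf 1[x>y]\quad\text{(hard)},\qquad\qquad h=[x-y]^+/\beta\quad\text{(soft)}.
$$

We call $J$ *unimodal* if it is strictly decreasing on $(0,\theta^*)$ and strictly increasing on $(\theta^*,\infty)$ for some $\theta^*\in[0,\infty]$.

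The *transition graph* has an edge from $i$ to $j\ne i$ when $Q_{ij}>0$. A set $W$ of phases is a *pendant path* if it can be listed as $w_1,\dots,w_k$ so that every edge touching $W$, in either direction, joins two consecutive $w_j$ or joins $w_1$ to a phase outside $W$. Nothing is required of the edges outside $W$.

For example, take $N$ independent, identical exponential on–off sources with peak rate $\rho$, where $\beta/\rho\in(0,N)$ is not an integer [2]. Let the phase be the number of active sources. Then $U$ and $V$ are both pendant paths, and the speeds increase along each of them.

### 2.1. Infinitesimal Perturbation Analysis

Consider a Non-Empty Period (NEP) in which the buffer becomes full. We call the interval from the first such instant to the end of the NEP a *marked period*. Let $\lambda(\theta)>0$ be the long-run number of marked periods per unit time, and let $E^\circ_\theta$ denote the long-run average per marked period.

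If $h(x,i)=\int_0^x f(z,i)\,dz$ with $f$ locally bounded, define

$$
m(\theta)=E_\theta^\circ\int_{\text{marked period}} f(x(\theta,t),q(t))\,dt .\tag{2}
$$

For the hard deadline and $\theta>y$, define

$$
m(\theta)=g_\theta(y):=E^\circ_\theta\sum_{t\,:\,x(\theta,t)=y}\frac1{s_{q(t)}},\tag{3}
$$

where the sum is over the marked period.

**Lemma 2.1:** *The function $J$ is locally Lipschitz, on $(0,\infty)$ in case (2) and on $(y,\infty)$ in case (3), and almost everywhere there*

$$
J'(\theta)=\lambda(\theta)\,[\,C\,m(\theta)-1\,].\tag{4}
$$

*Moreover, $L$ is locally Lipschitz on $(0,\infty)$, with $L'=-\lambda$ almost everywhere.*

*Proof:* Fix a phase path on $[0,T]$ with $N_T$ transitions. We use the sample-path results of [4] and [5, (56)–(57)]. The content is nondecreasing and 1-Lipschitz in $\theta$, and the lost volume is Lipschitz in $\theta$. Almost everywhere, $x'(t)=\partial x/\partial\theta$ is the indicator of the marked periods, and the derivative of the lost volume is minus their number.

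In case (2), the derivative of $\int_0^T h\,dt$ is therefore $\int_0^T f\,x'\,dt$. In case (3), the content is monotone between transitions and moves at speed at least $\min_i s_i$ inside $(0,\theta)$. Hence the time spent above $y$ is locally Lipschitz in $\theta>y$. A marked crossing of $y$ in phase $i$ adds $1/s_i$ to its derivative, and an unmarked crossing adds nothing (compare [5, Lemma 4.3]).

On compact sets of $\theta$, all these derivatives are bounded by a constant times $1+T+N_T$. Integrate them over an interval of $\theta$, take expectations and divide by $T$. The renewal–reward theorem and bounded convergence give the result. ■

Thus $m(\theta)$ is the extra deadline cost incurred per unit of fluid saved by raising the threshold. By (4), its monotonicity determines the shape of $J$ for all weights at once.

### 2.2. Comparison of Two Thresholds

Suppose that $V$ is a pendant path $v_1,\dots,v_k$. Every full-buffer period then ends with a transition into $v_1$. Start the system at $(\theta,v_1)$ and stop it when the buffer empties. Let $\nu_\theta$ be the distribution of the final phase.

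For $0<x<\theta$, let $s_i\,p_\theta(x,i)$ be the expected number of crossings of level $x$ in phase $i$. Then $p_\theta(\cdot,i)$ is the density of the expected time spent in phase $i$. It is bounded, since the expected number of transitions before emptying is finite. Equating the expected numbers of entries to and exits from $(x_1,x_2)\times\{i\}$ gives

$$
r_i\,\frac{\partial p_\theta}{\partial x}(x,i)=\sum_j p_\theta(x,j)\,Q_{ji}.\tag{5}
$$

In particular, $p_\theta$ extends analytically to $[0,\theta]$. The same balance with $x_1=0$ or $x_2=\theta$ gives

$$
p_\theta(0,i)=0\ \ (i\in U),\qquad s_i\,p_\theta(0,i)=\nu_\theta(i)\ \ (i\in V),\qquad p_\theta(\theta,v_j)=0\ \ (j\ge2).\tag{6}
$$

Every level is crossed downward once more than upward, so $\sum_i r_i\,p_\theta(x,i)=-1$.

Now let $\theta<\bar\theta$, and put $w=p_\theta-p_{\bar\theta}$ on $[0,\theta]$. Then $w$ solves (5), and

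$$
w(0,i)=0\ \ (i\in U),\qquad w(\theta,v_j)\le0\ \ (j\ge2),\qquad \sum_i r_i\,w(x,i)=0 .\tag{7}
$$

**Lemma 2.2:** *If $k=1$, then $w\equiv0$. If $k\ge2$, then for every $x\in[0,\theta]$:*

*(i) $w(x,i)\ge0$ for all $i\in U\cup\{v_1\}$;*

*(ii) if $w(x,v_i)<0$, then $w(x,v_j)\le0$ for all $j>i$;*

*(iii) $\sum_{i\in U}w(x,i)>0$ when $x>0$.*

*Proof:* If $k=1$, then (7) gives $w(0,\cdot)=0$, so $w\equiv0$ by uniqueness for (5).

Let $k\ge2$. The larger buffer can cross level $\theta$ in phase $v_2$, so $w(\theta,v_2)<0$. Hence $w(0,\cdot)\ne0$, and (7) shows that $w(0,v)>0$ for some $v\in V$.

*Step 1: trails.* Consider the reversed process $(X,\varphi)$. Its phase has generator $Q^*_{ij}=\pi_jQ_{ji}/\pi_i$, and $\dot X=-r_\varphi$. Thus $X$ increases in $V$ and decreases in $U$, and $V$ is still a pendant path. Stop the process when it reaches $\{0\}\times U$ or $\{\theta\}\times V$, which happens in finite time w.p.1. By (5), $w(X,\varphi)/\pi_\varphi$ is a bounded martingale.

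Start at a point where $w>0$, and stop also at the first time that $w\le0$. By optional stopping, the stopped value is positive with positive probability. So there is a complete trajectory from that point, with finitely many jumps, along which $w>0$. We call it a *positive trail*. In the same way, a *negative trail* starts from every point where $w<0$.

By (7), every positive trail ends at $(\theta,v_1)$. Fix a positive trail $\Gamma$ that starts at level $0$. Its existence shows that $w(\theta,v_1)>0$. Hence every negative trail ends at some $(\theta,v_j)$ with $j\ge2$.

*Step 2: a barrier.* We claim that if a negative trail from $(x,v_i)$ stays in $V$, then $w(x,v_j)\le0$ for all $j>i$.

Otherwise, take a positive trail from such a point $(x,v_j)$. While in $V$, each trail has increasing level, and its index along the path is a step function of the level with jumps $\pm1$. The positive trail starts with the larger index. As long as this order persists, its index is at least 2, so it cannot leave $V$.

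At the first level where the order fails, the two trails either occupy the same phase or have just exchanged phases. In both cases, by continuity of $w$ in $x$, some point has both $w>0$ and $w\le0$. So the order persists up to level $\theta$. The positive trail then ends in a phase other than $v_1$, contrary to Step 1.

*Step 3: proof of (i) and (ii).* Suppose that $w(x,i)<0$ with $i\in U\cup\{v_1\}$. A negative trail from this point ends in $V\setminus\{v_1\}$. It therefore has a last sojourn in $v_1$, and it stays in $V$ from then on. This sojourn covers an interval of levels. Choose an interior level $x_1$ of that interval at which $\Gamma$ does not jump.

We have $w(x_1,v_1)<0$, so Step 2 gives $w(x_1,\cdot)\le0$ on all of $V$. But $\Gamma$ first reaches $x_1$ with increasing level, hence in a phase of $V$, and $w>0$ there. This contradiction proves (i). By (i), every negative trail stays in $V$, so Step 2 gives (ii).

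*Step 4: proof of (iii).* The function $w(\cdot,v_1)$ is analytic, nonnegative, and positive at $\theta$. It is therefore positive except at finitely many points. Choose $i\in U$ with $Q_{v_1i}>0$. By (5) and (i),

$$r_i\,\partial_xw(x,i)\ge Q_{ii}\,w(x,i)+Q_{v_1i}\,w(x,v_1).$$

Integrating from $w(0,i)=0$ gives $w(x,i)>0$ for $x>0$. ■

The lemma uses only the net rates $r_i$. It therefore also applies to the free space $\theta-x$, for which the roles of $U$ and $V$ are exchanged.

## 3. A System with Soft Deadlines

We treat the soft deadline as a special case of a convex cost.

**Assumption A2:** *We have $h(x,i)=\int_0^xf(z,i)\,dz$, where each $f(\cdot,i)$ is finite, nonnegative and nondecreasing.*

This covers a fixed soft deadline, for which $f=\mathbf 1[x>y]/\beta$. It also covers soft deadlines that depend on the phase, or that are random and independent of the traffic.

### 3.1. Unimodality

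**Theorem 3.1:** *Let A2 hold and let $U$ be a pendant path. Then $m$ is nondecreasing, and it is strictly increasing wherever it is positive. Hence $J$ is unimodal for every $C>0$. For a fixed soft deadline, the minimizer lies in $[y,\ y+\beta^2/C]$.*

*Proof:* List $U$ as $u_1,\dots,u_k$. Every NEP begins at $(0,u_1)$, apart from possibly the first. A marked period therefore begins in a phase with distribution $\mu_\theta$, where $\mu_\theta$ is the law of the phase when the buffer started at $(0,u_1)$ first becomes full.

Let $\theta<\bar\theta$, and apply Lemma 2.2 to the free space, at level $0$. By (6) and part (ii), the sequence $\mu_\theta(u_j)-\mu_{\bar\theta}(u_j)$ has no positive term after a negative one. Its sum is zero, so

$$
\sum_j\mu_\theta(u_j)\,e_j\le\sum_j\mu_{\bar\theta}(u_j)\,e_j\qquad\text{whenever } e_1\le\dots\le e_k .\tag{8}
$$

Split the marked period at the first entry of the phase into $V$. This gives

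$$
m(\theta)=\sum_j\mu_\theta(u_j)\,e_j(\theta)+R(\theta).
$$

Here $e_j(\theta)$ is the expected integral of $f(\theta,q(t))$ from phase $u_j$ until that entry, and $R(\theta)$ is the expected integral of $f$ over the remainder.

The chain must pass through $u_j$ on its way from $u_{j+1}$ to $V$, and $f\ge0$. Hence $e_j(\theta)$ is nondecreasing in $j$. It is also nondecreasing in $\theta$. By (8), the first term is nondecreasing in $\theta$.

The entry into $V$ is always made from $u_1$, so the phase entered has a distribution that does not depend on $\theta$. Start both buffers full and drive them by the same phase path. The larger content exceeds the smaller by exactly $\bar\theta-\theta$ until the smaller buffer empties. Thus $R(\bar\theta)\ge R(\theta)$.

If $m(\theta)>0$, then $f(\theta,i)>0$ for some $i$. After the smaller buffer empties, the larger one has positive probability of refilling and spending time above level $\theta$ in phase $i$ before it empties. In this case $R(\bar\theta)>R(\theta)$.

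Let $\theta^*=\sup\{\theta:Cm(\theta)<1\}$, with $\sup\emptyset=0$. Then $Cm<1$ below $\theta^*$ and $Cm>1$ above it, so (4) gives unimodality.

For a fixed soft deadline, $m=0$ on $(0,y]$. For $\theta>y$, every marked period drains from $\theta$ to $y$ at speed at most $\beta$, so

$$m(\theta)\ge(\theta-y)/\beta^2 .\tag{9}$$

This locates $\theta^*$. ■

The proof of unimodality does not use the constancy of $\beta$. Suppose that the service rate is modulated as well, that the net rates remain nonzero, and that tardiness is charged per unit of admitted fluid. The cost rate is then the mean amount of overdue fluid in the buffer, which corresponds to

$$h(x,i)=E_i\Big[x-\int_0^d\beta_{q(t)}\,dt\Big]^+ .$$

This satisfies A2, so $J$ is again unimodal when $U$ is a pendant path.

### 3.2. Convergence of the Gradient Algorithm

Let $\Theta=[a,b]$ with $a>0$, and let $\Pi$ be the projection onto $\Theta$. Starting from an empty period, use threshold $\theta_n$ during the $n$th NEP and update it by

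$$
\theta_{n+1}=\Pi(\theta_n-\eta_nH_n),\qquad H_n=C\int_{\text{NEP}}f(x,q)\,x'\,dt-\mathbf 1[\text{the buffer fills in this NEP}].\tag{10}
$$

For a fixed soft deadline, the integral is the contribution of one NEP to the estimator of [5, Lemma 4.4]. In that case the algorithm needs neither $Q$ nor observations of the phase.

**Corollary 3.1:** *Under the hypotheses of Theorem 3.1, let the deterministic steps $\eta_n>0$ satisfy $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$. From every starting point, $\theta_n$ converges w.p.1 to the unique minimizer $\hat\theta$ of $J$ on $\Theta$.*

*Proof:* Each NEP begins at $(0,u_1)$. Given the past $\mathcal F_n$, the mean of $H_n$ is therefore $\ell(\theta_n)[Cm(\theta_n)-1]$, where $\ell(\theta)\ge\ell(b)>0$ is the probability that an NEP reaches $\theta$. The NEP is no longer than it would be with threshold $b$, and that length has an exponential tail. So $E[H_n^2\mid\mathcal F_n]\le K$ for some constant $K$.

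Put $G(\theta)=(\theta-\hat\theta)\,\ell(\theta)\,[Cm(\theta)-1]$. By Theorem 3.1, $G\ge0$ on $\Theta$, and $G$ is bounded away from zero outside every neighborhood of $\hat\theta$. Moreover,

$$E[(\theta_{n+1}-\hat\theta)^2\mid\mathcal F_n]\le(\theta_n-\hat\theta)^2-2\eta_nG(\theta_n)+K\eta_n^2 .$$

Thus $(\theta_n-\hat\theta)^2+2\sum_{l<n}\eta_lG(\theta_l)+K\sum_{l\ge n}\eta_l^2$ is a nonnegative supermartingale, as in [12]. It follows that, w.p.1, $(\theta_n-\hat\theta)^2$ converges and $\sum\eta_nG(\theta_n)<\infty$. Since $\sum\eta_n=\infty$, the limit is zero. ■

## 4. A System with Hard Deadlines

We allow the deadline level to be random and independent of the traffic, with a distribution $F$ on $(0,\bar y]$. Then $h(x)=\int\mathbf 1[x>y]\,F(dy)$. By Lemma 2.1 and Fubini's theorem, (4) holds for $\theta>\bar y$ with

$$m(\theta)=\int g_\theta(y)\,F(dy).$$

**Theorem 4.1:** *Let $V$ be a pendant path $v_1,\dots,v_k$ with $s_{v_1}\le\dots\le s_{v_k}$. On $(\bar y,\infty)$, the function $m$ is constant if $k=1$ and strictly decreasing if $k\ge2$. Hence, for every $C>0$:*

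*(i) $J$ is quasi-concave on $(\bar y,\infty)$, and it has no local minimum there if $k\ge2$;*

*(ii) for a fixed deadline level $y$ and any $b>y$, the minimum of $J$ over $(0,b]$ is attained at $y$ or at $b$.*

*Proof:* A marked period stays at level $\theta$ until the phase enters $v_1$. From then on it is the passage studied in Section 2.2. Thus $g_\theta(y)=\sum_ip_\theta(y,i)$, and for $y<\theta<\bar\theta$,

$$g_\theta(y)-g_{\bar\theta}(y)=\sum_{i\in U}w(y,i)+\sum_{j=1}^k w(y,v_j).$$

If $k=1$, this is zero. If $k\ge2$, the first sum is positive by Lemma 2.2(iii). By parts (i) and (ii) of that lemma, there is an index $l$ such that $w(y,v_j)\ge0$ for $j\le l$ and $w(y,v_j)\le0$ for $j>l$. The ordering of the speeds and (7) then give

$$
\sum_jw(y,v_j)\ \ge\ \sum_j\frac{s_{v_j}}{s_{v_l}}\,w(y,v_j)\ =\ \frac1{s_{v_l}}\sum_{i\in U}r_i\,w(y,i)\ \ge\ 0 .
$$

Integrating against $F$ proves the assertion about $m$. By (4), $J'$ can change sign only from positive to negative, and if $k\ge2$ the factor $Cm-1$ vanishes at most once. This gives (i).

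For (ii), $J=L$ is decreasing on $(0,y]$. Since $L$ is continuous and $D\ge0$, we have $J(y^+)\ge J(y)$. For $y<\theta<b$, quasi-concavity gives

$$J(\theta)\ge\min\{J(y^+),J(b)\}\ge\min\{J(y),J(b)\}.\qquad■$$

Under these hypotheses, optimizing against a fixed hard deadline amounts to comparing two numbers. Random deadlines can restore an interior optimum, and the two theorems together describe that case.

**Corollary 4.1:** *Let $U$ be a pendant path, and let $V$ satisfy the hypotheses of Theorem 4.1 with $k\ge2$. Suppose that $F$ has a bounded density that is nondecreasing on $(0,\bar y]$, as it does for a uniformly distributed deadline. Then the hard-deadline objective has at most one local minimum in $(0,\infty)$.*

*Proof:* Here (2) applies with $f$ equal to the density, so $J$ is continuous. On $(0,\bar y]$ it coincides with an objective satisfying A2, so it is unimodal there. It has no local minimum in $(\bar y,\infty)$. Finally, $\bar y$ can be a local minimum only if $J$ decreases on all of $(0,\bar y]$. ■

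## 5. Necessity of the Path Conditions

Fix $\beta$ and a strongly connected directed graph whose vertices are divided into nonempty sets $U$ and $V$. A *realization* assigns a positive transition rate to each edge, and arrival rates for which $U$ and $V$ are the fill and drain phases.

**Theorem 5.1:** *Fix $d>0$. The soft-deadline objective is unimodal for every realization and every $C>0$ if and only if $U$ is a pendant path. Otherwise, it has at least two local minima for some realization and weight.*

**Theorem 5.2:** *Fix pairwise distinct drain speeds in $(0,\beta]$. The hard-deadline objective is quasi-concave on $(y,\infty)$ for every realization with these speeds, every fixed deadline and every $C>0$ if and only if $V$ is a pendant path along which the speeds increase.*

Sufficiency was proved in Sections 3 and 4. For necessity we use two lemmas.

### 5.1. Construction of Counterexamples

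Let $W$ be $U$ or $V$. An *entry path* of $j\in W$ leads from outside $W$ to $j$, and an *exit path* leads from $j$ to outside $W$. In both cases all other vertices lie in $W$. We say that $i\in W\setminus\{j\}$ *guards* $j$ if it lies on every entry path and every exit path of $j$.

Guarding is transitive. Two phases cannot guard each other, because a shortest path from outside $W$ to the pair contains only one of them.

**Lemma 5.1:** *If $W=\{w_1,\dots,w_k\}$ and $w_i$ guards $w_j$ whenever $i<j$, then $W$ is a pendant path in this order.*

*Proof:* No edge from outside $W$ enters $w_j$ for $j\ge2$, since it would avoid $w_1$. A shortest entry path of $w_i$ avoids $w_{i+1}$. An edge from $w_i$ to $w_j$ with $j\ge i+2$ would extend it to an entry path of $w_j$ avoiding $w_{i+1}$, which is impossible. The same argument with exit paths excludes the reverse edges. ■

Fix positive jump probabilities $P_{ij}$ on the edges, and set $Q_{ij}=s_i\kappa_iP_{ij}$ for $j\ne i$, with $\kappa_i>0$. The *volume* of a visit to $i$ is $s_i$ times its duration. It is exponential with rate $\kappa_i$, whatever the speeds are.

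Consider one sojourn of the phase in $W$. Draw its first phase from the long-run entry distribution of the jump chain, which charges every possible entry phase. Let $S$ be the total volume of the sojourn, and let $Z(z)$ be the phase after volume $z<S$ has elapsed.

**Lemma 5.2:** *The following limits hold. In (a) and (b) they are uniform on compact subsets of $(y,\infty)$, and the limits are continuous in $\theta$.*

*(a) Take $W=U$, and let $\kappa_i=\delta$ and $s_i=\beta$ on $V$. For the soft deadline, as $\delta\to0$,*

$$
\beta\,m(\theta)\to E\Big[\int_\theta^S\frac{dz}{s_{Z(z)}}\ \Big|\ S>\theta\Big]+\frac{\theta-y}{\beta}.\tag{11}
$$

*(b) Take $W=V$, and let $\kappa_i=\delta$ and $s_i=\epsilon$ on $U$. For the hard deadline, as $\delta\to0$,*

$$
m(\theta)\to\frac{E\big[\mathbf 1[S>\theta-y]/s_{Z(\theta-y)}\big]}{P(S>\theta)}+\frac1\epsilon\left(\frac{P(S>\theta-y)}{P(S>\theta)}-1\right).\tag{12}
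$$

*(c) Let $i\in W$ have an entry path avoiding $j\in W$. Put $\kappa_i=1$, $\kappa_j=\zeta$, and $\kappa_l=1/\zeta$ elsewhere in $W$. For $\theta>0$, as $\zeta\to0$, the law of $Z(\theta)$ given $S>\theta$ converges to a law on $\{i,j\}$. Its mass $c(\theta)$ at $i$ is positive, and $c(\theta)\to0$ as $\theta\to\infty$.*

*Proof:* A *cycle* is a sojourn in $W$ followed by a sojourn outside $W$. Call it *good* if the outside sojourns before and after the sojourn in $W$ both begin with a visit of volume greater than $\theta$. This has probability at least $1-2\delta\theta$, independently of the sojourn in $W$.

In (a), a good cycle starts with an empty buffer. It contains a marked period exactly when $S>\theta$, and that period spends time $\int_\theta^Sdz/s_{Z(z)}+(\theta-y)/\beta$ above $y$.

In (b), a good cycle starts with a full buffer. A marked period ends in it exactly when $S>\theta$. It has a marked downward crossing of $y$, in phase $Z(\theta-y)$, exactly when $S>\theta-y$. It has a marked upward crossing exactly when $\theta-y<S<\theta$.

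In any cycle, at most one marked period begins and at most one ends, and $y$ is crossed at most twice. In (a), the marked time in a cycle is at most the duration of the sojourn in $U$ plus $\theta/\beta$. Cycles that are not good therefore change the averages per cycle by $O(\delta)$. Taking the ratio of these averages gives (11) and (12).

In (c), the other phases contribute no volume in the limit, and a visit to $j$ outlasts any fixed volume. Let $Y$ be the volume spent in $i$ before the chain visits $j$ or leaves $W$. The limiting unconditional masses at $i$ and $j$ are $P(Y>\theta)$ and $P(Y<\theta,\ j\text{ is visited})$. The first is positive and tends to zero as $\theta\to\infty$. The second has a positive limit. ■

*Proof of Theorem 5.1:* Suppose that $U$ is not a pendant path. By Lemma 5.1, guarding is not a total order, so there are $i,j\in U$ neither of which guards the other.

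We can label them $A$ and $B$ so that $A$ has an entry path avoiding $B$, and $B$ has an exit path avoiding $A$. Indeed, one of them, say $i$, has an entry path avoiding the other. If $j$ has an exit path avoiding $i$, take $(A,B)=(i,j)$. If not, then $i$ has an exit path avoiding $j$. Since $i$ does not guard $j$, the phase $j$ has an entry path avoiding $i$, and we take $(A,B)=(j,i)$.

Let $n_l$ be the expected number of visits to $A$ before leaving $U$, starting from $l$ and counting the initial visit. The exit path of $B$ gives $n_B<n_A$. Choose the rates as in Lemma 5.2(c) with $(i,j)=(A,B)$. Given $S>\theta$, the expected volume spent in $A$ after volume $\theta$ is

$$\phi(\theta)=E[\,n_{Z(\theta)}\mid S>\theta\,]\ \longrightarrow\ n_B+(n_A-n_B)\,c(\theta)\qquad(\zeta\to0).$$

We can therefore fix $\zeta$ and $y<\theta_1<\theta_2$ with $\phi(\theta_1)>\phi(\theta_2)$.

Give $A$ the speed $\epsilon$ and the other fill phases the speed 1. The right side of (11) is then $\phi(\theta)/\epsilon+O(1)$. Choose $\epsilon$ small, then $\delta$ small, and then $C$, so that $Cm>1$ near $\theta_1$ and $Cm<1$ near $\theta_2$.

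By (4), $J$ decreases on $(0,y)$, increases near $\theta_1$ and decreases near $\theta_2$. It increases for large $\theta$ by (9), which holds for every graph. So $J$ has at least two local minima. ■

*Proof of Theorem 5.2:* Suppose that the condition fails. Order $V$ by speed. By Lemma 5.1, there are $A,B\in V$ with $s_A<s_B$ such that $A$ does not guard $B$.

It suffices to make the right side of (12) smaller at some $\theta_1>y$ than at some $\theta_2>\theta_1$. For small $\delta$ and a suitable $C$, the objective then decreases near $\theta_1$ and increases near $\theta_2$, so it is not quasi-concave.

*Case 1: $B$ has an entry path avoiding $A$.* Apply Lemma 5.2(c) with $(i,j)=(B,A)$. As $\zeta\to0$,

$$\psi(\theta):=E[\,1/s_{Z(\theta)}\mid S>\theta\,]\ \longrightarrow\ \frac1{s_A}-\Big(\frac1{s_A}-\frac1{s_B}\Big)c(\theta).$$

Fix $\zeta$ and $\theta_1<\theta_2$ with $\psi(\theta_1)<\psi(\theta_2)$. With $\epsilon=1$, the right side of (12) tends to $\psi(\theta)$ as $y\to0$. A small $y$ therefore suffices.

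*Case 2: every entry path of $B$ contains $A$.* Then $B$ has an exit path avoiding $A$. Let $p>0$ be the probability that the jump chain, on leaving $B$, exits $V$ before its next visit to $\{A,B\}$. Put $\kappa_A=1$, $\kappa_B=2/p$, and $\kappa_l=1/\zeta$ elsewhere in $V$.

As $\zeta\to0$, $S$ converges in distribution to the total volume $S_0$ spent in $\{A,B\}$. Given $S_0>0$, this is the lifetime of a two-state chain started at $A$. The chain can move from $A$ to $B$, and it is killed at rate at most 1 in $A$ and at rate 2 in $B$. Its hazard rate $\chi$ is thus continuous, with $\chi(1)>\chi(0)$. Now

$$\frac{P(S_0>\theta-y)}{P(S_0>\theta)}=\exp\int_{\theta-y}^{\theta}\chi(z)\,dz .$$

For small $y$, this is smaller at $\theta_1=2y$ than at $\theta_2=1$. The same holds for $S$ when $\zeta$ is small. Finally, choose $\epsilon$ so small that the second term of (12) decides the comparison. ■

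### 5.2. Nonidentical On–Off Sources

Spurious minima do not require an artificial transition graph. They appear in the model of [2] once the sources are allowed to differ.

**Proposition 5.1:** *Fix $\beta=1$, a soft deadline $d>0$ and a weight $C>0$.*

*(i) For every $N$, there are $N$ independent exponential on–off sources for which $J$ has at least $N$ local minima.*

*(ii) For every $K$, there are two such sources for which $J$ has a local minimum whose value exceeds $K\min_\theta J(\theta)$.*

*Proof:* Let source $k$ turn on at rate $\delta a_k$, stay on for a mean time $t_k$, and have peak rate $1+b_k/t_k$. An isolated burst then has an exponential net volume with mean $b_k$. Starting from an empty buffer, its expected cost for $\theta\ge d$ is

$$
j_k(\theta)=b_ke^{-\theta/b_k}+C\int_d^\theta e^{-z/b_k}\,(t_k+z-d)\,dz .
$$

Hence $j_k'(\theta)=Ce^{-\theta/b_k}(\theta-c_k)$, where $c_k=d+1/C-t_k$.

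As $\delta\to0$, sojourns in $U$ occur at rate $\delta\sum_ka_k+O(\delta^2)$. With probability $1-O(\delta)$, such a sojourn is a single burst in a good cycle. As in Lemma 5.2(a), the other cycles change the averages per cycle by $O(\delta)$. Therefore

$$J/\delta\to J_0:=\sum_ka_kj_k\quad\text{on }[d,\infty),\qquad \lambda\,(Cm-1)/\delta\to J_0'\quad\text{on }(d,\infty),$$

both uniformly on compact sets. For small $\delta$, each change of sign of $J_0'$ from negative to positive thus produces a local minimum of $J$.

For (i), choose the $t_k$ so that $d<c_1<\dots<c_N<d+1/C$. Let $T_k$ be the tangent line to $e^{-\theta}$ at $c_k$. Choose $a_k$ and $b_k$ so that $a_ke^{-\theta/b_k}=e^{MT_k(\theta)}$. By strict convexity, $T_k$ exceeds all the other tangents near $c_k$. For small $\epsilon$ and large $M$, it follows that $J_0'(c_k-\epsilon)<0<J_0'(c_k+\epsilon)$ for every $k$.

For (ii), take $a_2=b_2=1$, $t_2=1/(2C)$ and $a_1=e^{d/b_1}/b_1$. Then $J_0(d)=1+e^{-d}<2$. As $b_1\to0$, we have $a_1j_1\to Ct_1$ and $a_1j_1'\to0$, uniformly near $c_2$. For small $b_1$ and then small $\delta$, the function $J/\delta$ thus has a local minimum near $c_2$ with value above $Ct_1$, while $J(d)/\delta<2$. Take $t_1>2K/C$. ■

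## 6. Conclusions

We have characterized the transition graphs for which the two deadline objectives of [5] are guaranteed a simple shape under Markov-modulated fluid traffic. A pendant path of fill phases makes the soft-deadline cost unimodal, and IPA then finds its global minimum. A pendant path of drain phases with nondecreasing speeds makes the hard-deadline cost quasi-concave beyond the deadline level, so that for a fixed deadline only two thresholds need to be compared. The first condition is necessary for a guarantee over all rates and weights, and so is the second when the drain speeds are distinct.

These results concern long-run costs of the flow model. They do not cover the discrete queues simulated in [5], in which the queue length can both rise and fall within a single phase. Whether the soft-deadline cost remains unimodal for such queues under birth–death modulation is left open.

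## References

1. Aksamit A, O'Reilly MM, Palmowski Z. Sensitivity analysis of Stochastic Fluid Models: Stationary and transient quantities with applications. arXiv:2605.21209, 2026.
2. Anick D, Mitra D, Sondhi MM. Stochastic theory of a data-handling system with multiple sources. *Bell Syst Techn J*, 1982; 61: 1871–1894.
3. Bhandari J, Russo D. Global optimality guarantees for policy gradient methods. *Oper Res*, 2024; 72(5): 1906–1927.
4. Cassandras CG, Wardi Y, Melamed B, Sun G, Panayiotou CG. Perturbation analysis for on-line control and optimization of stochastic fluid models. *IEEE Trans Autom Control*, 2002; 47(8): 1234–1248.
5. Cassandras CG, Wardi Y, Panayiotou CG, Yao C. Perturbation analysis and optimization of stochastic hybrid systems. *Eur J Control*, 2010; 16(6): 642–661.
6. Fomin S. Loop-erased walks and total positivity. *Trans Amer Math Soc*, 2001; 353(9): 3563–3583.
7. Karlin S, McGregor J. Coincidence probabilities. *Pacific J Math*, 1959; 9: 1141–1164.
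8. Kumaran K, Mandjes M, Stolyar A. Convexity properties of loss and overflow functions. CWI Report PNA-R0207, 2002.
9. Naor P. The regulation of queue size by levying tolls. *Econometrica*, 1969; 37(1): 15–24.
10. Niño-Mora J. Dynamic allocation indices for restless projects and queueing admission control: a polyhedral approach. *Math Program*, 2002; 93: 361–413.
11. Rajagopal S, Kulkarni VG, Stidham S. Optimal flow control of a stochastic fluid-flow system. *IEEE J Sel Areas Commun*, 1995; 13(7): 1219–1228.
12. Robbins H, Siegmund D. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pp. 233–257. Academic Press, 1971.
13. Wardi Y, Cassandras CG. Approximate IPA: Trading unbiasedness for simplicity. arXiv:1308.0717, 2013.
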